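# Adapting to a Reliable Broadcast Tree in Any Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A source broadcasts along a spanning tree while an adversary decides, at each step, which links are down. Awerbuch and Mansour showed that in a leveled acyclic network with $H$ levels and in-degree $\Delta$, the tree can be adapted so that every node has regret $\tilde O(H\sqrt{\Delta T})$ over $T$ steps. We ask whether one spanning tree per step can serve all nodes when the network has cycles, and what the best regret for each node is. We give an algorithm for every directed graph under which all nodes have regret $\tilde O(\sqrt{H\Delta T})$ against their paths of at most $H$ hops. More precisely, $H\Delta$ can be replaced by a bound on the sum of the in-degrees along the path. The rest of the network enters only through a logarithm. The bound is optimal, up to this logarithm, for every sequence of in-degrees that are at least two.

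## 1. INTRODUCTION

Consider a server that streams a live event to all the routers of a network. To save bandwidth each packet travels along a spanning tree, so a failed link cuts off the whole subtree below it. The server learns where the packet was stopped and may choose another tree for the next packet. Every router wants the service it would get on its own best path. However, the routers must share one tree, and a router that tries a doubtful link puts all its descendants at risk.

Awerbuch and Mansour [3] introduced this problem. In their algorithm, SBTA, each node runs a multi-armed bandit on its incoming links. In a leveled acyclic graph these choices always form a tree. An induction on the levels shows that each node is disconnected at most as often as there are faults on its best path, plus one bandit regret per level.

A network with bidirectional links has no levels. Whether $u$ should be upstream of $v$, or $v$ of $u$, depends on the faults and has to be learned. In [3] a general network is unfolded into a leveled graph with up to $H$ copies of each node. This works for a single path, but a spanning tree of the unfolded graph is not a tree of the network. It is therefore natural to ask:

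> *Can one true spanning tree per step give every node of an arbitrary network vanishing average regret? If so, must the regrets of the nodes along a path add up?*

We show that it can, and that the regrets need not add up. Our first algorithm carries the guarantee of SBTA over to all networks by coupling the bandits through a random tree. Our second and main algorithm learns distance labels, and each node picks its parent among neighbors with a smaller label. Its regret grows only as the square root of the path length. This improves on [3] even for leveled graphs, and we prove a matching lower bound.

**Related work.** The closest work is [3], and we know of no later improvement of its broadcast bound. Later work on adversarial routing, such as [2, 7, 11, 15], treats one receiver. For example, with additive costs and end-to-end feedback, [15] obtains regret $\tilde O(\sqrt{mT\log N})$ in an acyclic graph with $m$ edges and $N$ paths. Cycles are allowed in [7], where the learner may revisit nodes. These bounds are polynomial in the size of the whole network, and the routes chosen for different receivers need not form a tree. Bandits over spanning trees [6] charge the sum of the edge costs and give no guarantee to individual nodes.

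Our main algorithm uses several known ideas. These are smoothed dynamic programming [12, 16], the logarithmic barrier [9], its combination with entropy [5], and implicit exploration [14]. Preventing loops by ordering the nodes is classical in routing [10]. Dynamic programs whose optimal moves always decrease the label are studied in [17, 18]. What we add is a barrier that moves with the estimated cost of an edge and enforces this order, and an analysis whose second-order loss does not grow with the depth.

**Structure of this paper.** Section 2 gives the model and the results. Section 3 examines some simple solutions, and Section 4 recalls what learning theory provides. The algorithms appear in Section 5 and the proofs in Section 6.

## 2. MODEL

### 2.1 The network

**Network structure.** The network is a directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and a source $s$ from which all nodes are reachable. Cycles and parallel edges are allowed, and a bidirectional link is a pair of opposite edges. We discard self-loops and edges into $s$. Let $\mathrm{In}(v)$ be the set of edges entering $v$, and let $d(v)=|\mathrm{In}(v)|$. Spanning trees are directed away from $s$. The *volume* of a path $P$ from $s$ is

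$$\mathrm{vol}(P)=\sum_{w\in P,\ w\neq s}d(w).$$

**Fault model.** There are $T\ge2$ steps, and $T$ is known. We put $f(e,t)=1$ if edge $e$ is down at step $t$, and $f(e,t)=0$ otherwise. The adversary may choose $f(\cdot,t)$ using everything that happened before step $t$.

**Acks.** At step $t$ the algorithm selects a spanning tree $W_t$ of $G$. A node is *connected* if all edges on its tree path are up. As in [3], the algorithm learns the set $F_t$ of tree edges that are down and whose tail is connected. Equivalently, it learns which nodes are connected.

### 2.2 Statement of the problem

We use totals over the $T$ steps, where [3] uses averages. For a path $P$, let

$$\mathtt{Acost}(P)=\sum_t\sum_{e\in P}f(e,t),\qquad \mathtt{Bcost}(P)=\sum_t\max_{e\in P}f(e,t).$$

If $P$ has at most $H$ edges, then $\mathtt{Acost}(P)\le H\cdot\mathtt{Bcost}(P)$.

Let $\mathtt{Bcost}(ALG,v)$ be the number of steps in which algorithm $ALG$ leaves $v$ disconnected. Following [3], the *regret* of $v$ against a fixed path $P$ from $s$ to $v$ is

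$$\mathbb E[\mathtt{Bcost}(ALG,v)-\mathtt{Acost}(P)].$$

We want one algorithm that makes this small for all $v$ and $P$.

### 2.3 Our results

The main result concerns the Downhill Tree Algorithm, DTA.

**THEOREM 2.1.** *For every network and every $\varepsilon\in[1/T,1]$, DTA selects a spanning tree of $G$ at each step. For every node $v$ and every path $P$ from $s$ to $v$,*

$$\mathbb E\,\mathtt{Bcost}(DTA,v)\le(1+\varepsilon)\,\mathbb E\,\mathtt{Acost}(P)+O\!\left(\frac{\mathrm{vol}(P)\log^2(mT)}{\varepsilon}\right).$$

**COROLLARY 2.2.** *Given $D\ge1$, one can set $\varepsilon$ so that every node has regret $O(\sqrt{DT}\log(mT))$ against each of its paths of volume at most $D$. In particular, given $H$ and a bound $\Delta$ on the in-degrees, the sum of the regrets against any spanning tree of depth at most $H$ is*

$$O\big(n\sqrt{H\Delta T}\log(mT)\big).$$

The corresponding bound in [3] is $\tilde O(nH\sqrt{\Delta T})$, and it holds for leveled graphs only. Apart from the logarithm, Corollary 2.2 cannot be improved.

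**THEOREM 2.3.** *Let $d_1,\dots,d_H\ge2$, $D=\sum_i d_i$ and $T\ge D$. Consider the chain $s=v_0,\dots,v_H$ with $d_i$ parallel edges from $v_{i-1}$ to $v_i$. For every algorithm there are a fixed fault sequence and a path against which $v_H$ has regret at least $\sqrt{DT}/24$.*

The simpler Random Tree Algorithm, RTA, depends linearly on the path length. In return it needs no parameter $D$, and its bound does not involve the size of the network at all.

**THEOREM 2.4.** *In every network, RTA selects a spanning tree of $G$ at each step. The regret of every node against each of its paths $P$ is at most*

$$\sum_{w\in P,\ w\ne s}\sqrt{2T\,d(w)\ln d(w)}.$$

Both algorithms run at the source, which receives the acks. We assume exact real arithmetic. A step of RTA samples one weighted spanning tree. A step of DTA solves at most $n^2$ separable convex minimizations, each over the incoming edges of one node.

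## 3. SIMPLE SOLUTIONS FOR TREE SELECTION

The bidirectional triangle on $s,u,v$ shows why the obvious ways of using SBTA fail.

- *Run it on $G$.* Nodes $u$ and $v$ may choose each other, so the result need not be a tree.
- *Run it on a fixed acyclic subgraph.* One of the two edges between $u$ and $v$ is lost, say $(u,v)$. If only $(s,v)$ is down, then $v$ is never connected, although the path $s,u,v$ never fails.
- *Run it on the unfolded graph.* The unfolded tree may contain both $s,u,v$ and $s,v,u$, which no tree of $G$ does. In general a node may be sent the packet $H$ times.

One may also hope to compete with $\mathtt{Bcost}(P)$ in place of $\mathtt{Acost}(P)$. The next claim shows that trees cannot do this. The factor $H$ between the two benchmarks is unavoidable in a guarantee for every node, whatever the feedback and the running time.

**CLAIM 3.1.** *For all $H,K\ge2$ there are a leveled graph of depth $H$ and a random fault sequence with the following property. For every online algorithm, some node $v$ has a path $P$ with $\mathbb E\,\mathtt{Bcost}(P)=T/K^H$ and*

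$$\mathbb E\,\mathtt{Bcost}(ALG,v)\ge\big(1+(H-1)(1-1/K)\big)\,T/K^H .$$

**PROOF.** Take the complete $K$-ary tree of depth $H$. Replace each edge by parallel edges, one for each leaf below it, and color each copy by its leaf. At each step the edges of one uniformly random color fail. Every leaf has a path of a single color, which fails with probability $K^{-H}$.

Fix a spanning tree and follow its path to a uniformly random leaf. For $i<H$, with probability $1-1/K$ the next node after edge $i$ is not on the way to the leaf that colors edge $i$. That color then never appears again. Hence the expected number of distinct colors on the path is at least $1+(H-1)(1-1/K)$. Each distinct color contributes $K^{-H}$ to the probability of disconnection. Sum over the steps and take a leaf that does no better than the average. □

## 4. WHAT THE LEARNING FRAMEWORK PROVIDES

A bandit algorithm with $d$ actions announces a distribution at each step. An adaptive, possibly randomized, adversary fixes a loss vector $\ell_t\in[0,1]^d$. An action $a_t$ is then drawn which, given the past and $\ell_t$, has the announced distribution. The algorithm sees $a_t$ and $\ell_t(a_t)$.

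**THEOREM 4.1** ([1]; in this form [4, Theorem 3.1]). *The algorithm Exp3 always announces a distribution of full support, and for every action $a$,*

$$\mathbb E\sum_t\big(\ell_t(a_t)-\ell_t(a)\big)\le\sqrt{2Td\ln d}.$$

Known tools can be applied to our problem in several ways.

- *One action per tree.* This controls only the total cost, and the number of actions is exponential.
- *Perturbed shortest path trees.* If all faults are revealed, one run of the perturbed leader method [13] serves all nodes, since shortest paths form a tree. Our acks reveal nothing about edges outside the tree or below a failure.
- *One bandit per node.* Here two obstacles remain: the choices may form cycles, and the regrets add up along a path. RTA removes the first obstacle, and DTA removes both.

Theorem 4.1 is used only for RTA.

## 5. OUR ALGORITHMS

### 5.1 Random Tree Algorithm (RTA)

Every node $v\neq s$ has a copy of Exp3 on $\mathrm{In}(v)$, with current probabilities $p_e$. If we condition the choices on forming a tree, the parent edge of $v$ no longer has the distribution that its bandit announced. We repair this by sometimes reporting an edge that was not used.

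**Selection.** Draw a spanning tree $W_t$ with probability proportional to $\prod_{e\in W_t}p_e$. This takes polynomial time by the matrix-tree theorem [8].

**Feedback.** For each $v\ne s$, draw an independent edge $g\in\mathrm{In}(v)$ according to $p$. If the tail of $g$ is a descendant of $v$ in $W_t$, tell the bandit that it played $g$. Otherwise tell it that it played the parent edge of $v$. In both cases report loss $1$ if $v$ was disconnected, and $0$ if it was connected.

### 5.2 Downhill Tree Algorithm (DTA)

DTA keeps a price $c_e\ge2$ for each edge, initially $2$. The price is a scaled estimate of the number of faults of $e$. The parameters are

$$L=3\lceil\log_2(n^2T)\rceil,\qquad \eta=\frac{\varepsilon}{L+2},\qquad \kappa=\frac{\eta}{1+\varepsilon},\qquad \gamma=\frac{\kappa}{mT}.$$

The charge for putting probability $p$ on an edge of price $c$ is

$$\psi(p,c)=cp-\ln(1+cp)+2\ln c+(p+\gamma)\ln(1+p/\gamma).$$

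It is nonnegative and strictly convex in $p$. For $v\ne s$ and $y:V\to[0,\infty]$, define

$$\Gamma_v(y)=\min_p\sum_{e=(u,v)\in\mathrm{In}(v)}\big[p_e\,y(u)+\psi(p_e,c_e)\big],\tag{1}$$

where $p$ ranges over distributions on $\mathrm{In}(v)$ and $0\cdot\infty=0$. Step $t$ has three parts.

**Labels.** Start with $y(s)=0$ and $y(v)=\infty$ for $v\ne s$. Perform $n-1$ rounds of the Bellman–Ford update $y(v)\leftarrow\Gamma_v(y)$, simultaneously for all $v\neq s$. Call the result $\phi_t$.

**Selection.** Each $v\ne s$ independently draws its parent edge from the distribution $p$ that attains $\Gamma_v(\phi_t)$.

**Feedback.** For every $e\in F_t$, set

$$c_e\leftarrow c_e+\frac{\eta}{p_e+1/c_e}.$$

Each part of $\psi$ has a role. The barrier $-\ln(1+cp)$ keeps the distribution stable under the large price updates of rarely used edges. Its slope at zero is finite, so an edge can get probability exactly zero. The term $2\ln c$ makes every negative ack raise the label. It also lifts a node's label above the labels of all its possible parents. The entropy term passes increases of upstream labels downstream with little loss.

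## 6. ANALYSIS OF OUR ALGORITHMS

When we discuss a single step $t$, we condition on the past and on $f(\cdot,t)$. We write $B(v)=1$ if $v$ is disconnected in that step, and $B(v)=0$ otherwise.

### 6.1 Analysis of RTA

**LEMMA 6.1.** *For every edge $e=(u,v)$,*

$$\mathbb E\,\mathtt{Bcost}(RTA,v)\le\mathbb E\,\mathtt{Bcost}(RTA,u)+\mathbb E\sum_tf(e,t)+\sqrt{2T\,d(v)\ln d(v)}.$$

**PROOF.** Fix a step. Let $h$ be the parent edge of $v$, and let $W^-=W_t-h$. Let $A$ be the set of edges in $\mathrm{In}(v)$ whose tails are not descendants of $v$. The set $A$ is determined by $W^-$, and it consists of exactly the edges that complete $W^-$ to a tree. Thus, given $W^-$, the edge $h$ has law $p(\cdot\mid A)$.

Put $(a,h')=(g,h)$ if $g\notin A$, and $(a,h')=(h,g)$ if $g\in A$. Then $a$ is the reported action. In both cases the probability of a given pair, conditioned on $W^-$, is $p_ap_{h'}/p(A)$. Therefore the tree $W'=W^-+h'$ has the same law as $W_t$, and $a$ has law $p$ and is independent of $W'$.

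For $b\in A$, let $\ell(b)$ indicate that $v$ is disconnected in $W^-+b$. For $b\notin A$, let $\ell(b)$ indicate that $v$ is disconnected in $W'$. The vector $\ell$ is a function of $W'$, and $\ell(a)=B(v)$. So Theorem 4.1 applies to the bandit at $v$ with these loss vectors.

We claim that

$$\ell(e)\le f(e,t)+\mathbf 1[u\text{ is disconnected in }W'].$$

If $e\in A$, then the path to $v$ in $W^-+e$ is the path to $u$ in $W'$ followed by $e$. If $e\notin A$, then $u$ is a descendant of $v$ in $W'$, so it is disconnected whenever $v$ is. This proves the claim. Hence $\mathbb E\,\ell(e)\le f(e,t)+\mathbb E B(u)$, and Theorem 4.1 gives the lemma. □

Summing Lemma 6.1 over the edges of $P$ proves Theorem 2.4.

### 6.2 Analysis of DTA

The label of a node serves as its potential. In expectation it grows by at least about $\kappa$ per disconnection, and it ends at no more than about $\eta$ times the additive cost of any path to the node. The ratio $\eta/\kappa$ is $1+\varepsilon$.

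We will use the inequality

$$\partial_c\psi(p,c)=p-\frac{p}{1+cp}+\frac2c\ \ge\ p+\frac1c.\tag{2}$$

We first show that the selected edges form a tree.

**LEMMA 6.2.** *The labels are finite, nonnegative and nondecreasing in $t$. They satisfy $\phi_t(v)=\Gamma_v(\phi_t)$ for $v\ne s$. If an edge $e=(u,v)$ has $p_e>0$ at step $t$, then $\phi_t(u)<\phi_t(v)$.*

**PROOF.** Let $y^k$ be the vector after $k$ Bellman–Ford rounds, continued indefinitely. Since $\Gamma_v$ is monotone and $y^1\le y^0$, the sequence is nonincreasing. It is nonnegative, and it is finite for $k\ge n-1$. Since $\Gamma_v$ is Lipschitz on finite vectors, the limit $\phi$ satisfies $\phi(v)=\Gamma_v(\phi)$.

Let $p$ attain $\Gamma_v(\phi)$. By optimality, $\phi(u)+\partial_p\psi(p_e,c_e)$ has a common value $\mu$ on all edges $e=(u,v)$ with $p_e>0$. We have

$$\partial_p\psi=c-\frac{c}{1+cp}+\ln(1+p/\gamma)+1,$$

which exceeds $1$ when $p>0$. So $\mu>\phi(u)+1$ on these edges. Also, since $c^2\ge1+c\ge1+cp$,

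$$\psi-p\,\partial_p\psi=\ln\frac{c^2}{1+cp}+\frac{cp}{1+cp}+\gamma\ln(1+p/\gamma)-p\ \ge\ -p .$$

Consequently, for every edge $(u,v)$ of positive probability,

$$\phi(v)=\mu+\sum_{e\in\mathrm{In}(v)}\big[\psi(p_e,c_e)-p_e\,\partial_p\psi(p_e,c_e)\big]\ge\mu-1>\phi(u).$$

Order the nodes by $\phi$ as $s=v_0,v_1,\dots,v_{n-1}$. The minimizer at $v_j$ uses only earlier nodes. Substituting it in (1) shows, by induction on $k$, that $y^k(v_j)=\phi(v_j)$ for all $j\le k$. Thus $\phi_t=y^{n-1}=\phi$.

Finally, prices never decrease, and by (2) each $y^k$ is monotone in the prices. So the labels never decrease. □

Every node therefore picks a parent with a smaller label, and $W_t$ is a spanning tree.

For the next three lemmas fix a step, with its probabilities $p_e$ and its order $v_0,\dots,v_{n-1}$. Let $I(v)$ indicate that the parent edge of $v$ is in $F_t$, so that

$$B(v)=B(\text{parent of }v)+I(v).\tag{3}$$

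Define the *blame* of a node by $X(s)=0$ and

$$X(v)=I(v)+\sum_{e=(u,v)}p_eX(u).$$

The blame is an unbiased estimate of the disconnection probability, and it is small however deep the node lies. This is why the regrets do not add up.

**LEMMA 6.3.** *For every $v$ we have $0\le X(v)\le n$ and $\mathbb EX(v)=\mathbb EB(v)$. Moreover, $\Pr[X(v)>3j]\le2^{-j}$ for all integers $j\ge0$.*

**PROOF.** Consider a walk from $v$ back to $s$, independent of $W_t$, which leaves each node by an incoming edge drawn from $p$. It moves strictly down the order. Let $x_w$ be the probability that it visits $w$. Then $X(v)=\sum_{w\neq s}x_wI(w)$, which lies in $[0,n]$.

Reveal the parent edges of $v_1,v_2,\dots$ in turn, and let $\mathcal F_i$ denote the first $i$ choices. They determine $S_i=\sum_{1\le j\le i}x_{v_j}I(v_j)$. Fix $i$ and put $b(w)=\mathbb E[B(w)\mid\mathcal F_i]$. The choice of a node $w$ after $v_i$ is independent of all earlier choices, so (3) gives

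$$\mathbb E[I(w)\mid\mathcal F_i]=b(w)-\sum_{e=(u,w)}p_e\,b(u).$$

The right side is the expected drop of $b$ in one move of the walk from $w$. Hence $\mathbb E[X(v)-S_i\mid\mathcal F_i]$ is the expected total drop of $b$ until the walk first lies in $\{v_0,\dots,v_i\}$. The drops telescope and $0\le b\le1$, so

$$\mathbb E[X(v)-S_i\mid\mathcal F_i]\le1.\tag{4}$$

For $i=0$ the total drop is $b(v)-b(s)=\mathbb EB(v)$, which proves the identity.

If $X(v)>3j$, stop at the first $i$ with $S_i>3j$. The increments are at most $1$, so $S_i\le3j+1$. By (4) and Markov's inequality, the conditional probability that $X(v)>3j+3$ is at most $1/2$. The tail bound follows by induction. □

Next we show that blame raises labels. Put $\delta=\phi_{t+1}-\phi_t\ge0$ and $\beta=\eta/(1+2\eta)$. Our parameters satisfy $\kappa=\beta/(1+\beta L)$ and $\eta L\le\varepsilon\le1$. Therefore

$$\beta(1-\kappa L)=\kappa,\qquad \kappa L\le\tfrac12.\tag{5}$$

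**LEMMA 6.4.** *Let $v\ne s$. Suppose that $r\ge0$ and numbers $\sigma_e\in[0,1]$ satisfy $\delta(u)\ge\sigma_e-r$ for all $e=(u,v)\in\mathrm{In}(v)$. Then*

$$\delta(v)\ge-\ln\Big[(1-\beta I(v))\sum_ep_e\exp(-\sigma_e)\Big]-r-\gamma d(v).$$

**PROOF.** Let $c_e,p_e$ be the prices and probabilities at step $t$, and let $c'_e,q_e$ be those after the update. Let $J$ be the objective in (1) with the old labels and prices. Then

$$\delta(v)=J(q)-J(p)+\sum_{e=(u,v)}q_e\delta(u)+\sum_e\big[\psi(q_e,c_e')-\psi(q_e,c_e)\big].$$

Since $p$ minimizes $J$, we have $\langle\nabla J(p),q-p\rangle\ge0$. Subtracting this quantity from $J(q)-J(p)$ gives

$$J(q)-J(p)\ge\sum_e(\rho_e-1-\ln\rho_e)+\sum_eK_e,$$

where

$$\rho_e=\frac{q_e+1/c_e}{p_e+1/c_e},\qquad K_e=(q_e+\gamma)\ln\frac{q_e+\gamma}{p_e+\gamma}-q_e+p_e .$$

Thus $\delta(v)\ge Z_1+Z_2-r$, with

$$Z_1=\sum_e\big[\rho_e-1-\ln\rho_e+\psi(q_e,c'_e)-\psi(q_e,c_e)\big],\qquad Z_2=\sum_e\big[K_e+q_e\sigma_e\big].$$

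*The barrier part.* Every summand of $Z_1$ is nonnegative. Suppose $I(v)=1$, and let $e$ be the parent edge. The update gives $c'_e\le(1+\eta)c_e$, so by (2),

$$\psi(q_e,c'_e)-\psi(q_e,c_e)\ge(c'_e-c_e)\Big(q_e+\frac1{c'_e}\Big)\ge\frac{\eta}{1+\eta}\,\rho_e .$$

Since $1+\eta/(1+\eta)=1/(1-\beta)$, the summand of $e$ is at least $\rho_e/(1-\beta)-1-\ln\rho_e$. By $z-1\ge\ln z$, this is at least $-\ln(1-\beta)$. For either value of $I(v)$ we get

$$Z_1\ge-\ln(1-\beta I(v)).$$

*The entropy part.* Let $\bar\sigma=-\ln\sum_ep_e\exp(-\sigma_e)$ and $a_e=\sigma_e-\bar\sigma$. Then $|a_e|\le1$ and $\sum_ep_e\exp(-a_e)=1$. Minimizing over all positive values of $q_e+\gamma$ shows that

$$K_e+(q_e+\gamma)a_e\ge(p_e+\gamma)\big(1-\exp(-a_e)\big).$$

Summing over $e$ gives

$$Z_2\ge\bar\sigma+\gamma\sum_e\big(1-\exp(-a_e)-a_e\big)\ge\bar\sigma-\gamma d(v).$$

Adding the two bounds proves the lemma. □

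Lemma 6.4 makes no assumption about the order of the new labels. So the next induction is valid even when the update reorders the nodes.

**LEMMA 6.5.** *If $X(w)\le L$ for all nodes $w$, then $\delta(v)\ge\kappa X(v)-\gamma m$ for all nodes $v$.*

**PROOF.** We prove by induction on $j$ that

$$\delta(v_j)\ge-\ln\big(1-\kappa X(v_j)\big)-\gamma\sum_{i\le j}d(v_i).$$

This suffices, since $-\ln(1-z)\ge z$. For $j=0$ both sides are zero.

Let $v=v_j$ with $j\ge1$, and put $r=\gamma\sum_{i<j}d(v_i)$. For an edge $e=(u,v)$ with $p_e>0$, take $\sigma_e=-\ln(1-\kappa X(u))$. This lies in $[0,\ln2]$ by (5), and the induction hypothesis applies to $u$. For the other edges take $\sigma_e=0$, which is allowed because $\delta\ge0$. Then

$$\sum_ep_e\exp(-\sigma_e)=1-\kappa\big(X(v)-I(v)\big).$$

If $I(v)=0$, Lemma 6.4 gives the claim directly. If $I(v)=1$, it gives the claim because, by (5),

$$(1-\beta)\big(1-\kappa(X(v)-1)\big)\le1-\kappa(X(v)-1)-\beta(1-\kappa L)=1-\kappa X(v).\qquad\square$$

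It remains to bound the labels $\phi_{T+1}$ computed from the final prices.

**LEMMA 6.6.** *For every path $P$ from $s$ to $v$,*

$$\mathbb E\,\phi_{T+1}(v)\le\eta\,\mathbb E\,\mathtt{Acost}(P)+2\,\mathrm{vol}(P)\big[1+\ln(1+1/\gamma)+\ln(T+2)\big].$$

**PROOF.** An edge $e$ belongs to $F_t$ with probability at most $p_ef(e,t)$. So its price grows in expectation by at most $\eta f(e,t)$ at step $t$. The final prices therefore satisfy

$$\mathbb E\,c_e\le2+\eta\,\mathbb E\sum_tf(e,t)\le T+2 .$$

By Jensen's inequality, $\mathbb E\ln c_e\le\ln(T+2)$.

For an edge $e=(u,w)$ of $P$, put all the probability on $e$ in (1). This gives

$$\phi_{T+1}(w)\le\phi_{T+1}(u)+c_e+2\ln(1+1/\gamma)+2\sum_{e'\in\mathrm{In}(w)}\ln c_{e'} .$$

Sum along $P$, take expectations, and note that $P$ has at most $\mathrm{vol}(P)$ edges. □

**PROOF OF THEOREM 2.1.** By Lemma 6.3, the hypothesis of Lemma 6.5 fails in a given step with probability at most $n2^{-L/3}\le1/(nT)$. When it fails we still have $\delta(v)\ge0\ge\kappa X(v)-\kappa n$. Hence in every step

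$$\mathbb E\,\delta(v)\ge\kappa\,\mathbb EX(v)-\gamma m-\frac{\kappa}{T}=\kappa\Big(\mathbb EB(v)-\frac2T\Big).$$

Summing over the steps and using $\phi_1\ge0$, we get

$$\mathbb E\,\mathtt{Bcost}(DTA,v)\le2+\frac{\mathbb E\,\phi_{T+1}(v)}{\kappa}.$$

Now apply Lemma 6.6. We have $\eta/\kappa=1+\varepsilon$ and $1/\kappa=O(\log(mT)/\varepsilon)$. Since $\varepsilon\ge1/T$, we also have $\ln(1+1/\gamma)=O(\log(mT))$. □

**PROOF OF COROLLARY 2.2.** Take $\varepsilon=\min\{1,\sqrt{D/T}\log_2(mT)\}$. A node is disconnected at most $T$ times, so the bound is trivial if $\varepsilon=1$ or $\mathbb E\,\mathtt{Acost}(P)\ge T$. Otherwise the regret is at most

$$\varepsilon T+O\big(D\log^2(mT)/\varepsilon\big)=O\big(\sqrt{DT}\log(mT)\big).$$

For the second statement take $D=H\Delta$ and sum over the nodes. □

### 6.3 The lower bound

We apply the usual bandit argument [1] in all layers at once. Only one layer has faults in any step, so the additive and binary costs of every path agree.

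**PROOF OF THEOREM 2.3.** Let $\lambda=\frac16\sqrt{D/T}$. Choose a *good* edge in each layer, uniformly and independently, and let $P$ be the path of good edges. At each step one layer is *active*, layer $i$ with probability $d_i/D$. In the active layer the good edge fails with probability $\frac12-\lambda$, and each other edge fails with probability $\frac12$. No other edge fails.

We tell the algorithm the active layer and the state of its chosen edge in that layer. This information determines $F_t$. If $N_i$ is the number of steps in which it selects the good edge of layer $i$, then its expected regret at $v_H$ is

$$\lambda\sum_i\frac{d_i}{D}\,(T-\mathbb EN_i).\tag{6}$$

Fix $i$ and the good edges of the other layers. Let $\mathbb P_e$ be the law of the history when $e$ is the good edge of layer $i$. Let $\mathbb P_0$ be the law when that layer has no good edge. Let $M_e$ count the selections of $e$.

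The relative entropy of a fair coin with respect to a coin of mean $\frac12-\lambda$ is $-\frac12\ln(1-4\lambda^2)\le4\lambda^2$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_e)\le4\lambda^2\frac{d_i}{D}\,\mathbb E_0M_e .$$

Pinsker's inequality gives $\mathbb E_eM_e\le\mathbb E_0M_e+T\lambda\sqrt{2(d_i/D)\,\mathbb E_0M_e}$. Average over the $d_i$ edges, using $\sum_eM_e=T$ and concavity, to get

$$\mathbb EN_i\le\frac{T}{d_i}+T\lambda\sqrt{\frac{2T}{D}}\le\frac{3T}{4}.$$

So (6) is at least $\lambda T/4=\sqrt{DT}/24$. Some fixed choice of the good edges and the faults attains this value. □

The same construction applies to the sum of the regrets. Take all $d_i=\Delta$, and attach at least $H$ leaves to $v_H$ by edges that never fail. Each leaf has the regret of $v_H$, and no node has negative expected regret against the good tree. The total is $\Omega(n\sqrt{H\Delta T})$. Thus both bounds of Corollary 2.2 are optimal up to the factor $\log(mT)$.

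## 7. REFERENCES

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

[2] B. Awerbuch, D. Holmer, H. Rubens, and R. Kleinberg. Provably competitive adaptive routing. In *INFOCOM*, 2005.

[3] B. Awerbuch and Y. Mansour. Adapting to a reliable network path. In *PODC*, 2003.

[4] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 5(1), 2012.

[5] S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. In *ALT*, 2018.

[6] N. Cesa-Bianchi and G. Lugosi. Combinatorial bandits. *J. Comput. Syst. Sci.*, 78(5), 2012.

[7] L. Chen, H. Luo, and C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. In *COLT*, 2021.

[8] C. J. Colbourn, W. J. Myrvold, and E. Neufeld. Two algorithms for unranking arborescences. *J. Algorithms*, 20(2), 1996.

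[9] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: robustness of fast convergence. In *NIPS*, 2016.

[10] R. G. Gallager. A minimum delay routing algorithm using distributed computation. *IEEE Trans. Commun.*, 25(1), 1977.

[11] A. György, T. Linder, G. Lugosi, and G. Ottucsák. The on-line shortest path problem under partial monitoring. *JMLR*, 8, 2007.

[12] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 35(2), 2010.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3), 2005.

[14] T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

[15] A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. In *COLT*, 2025.

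[16] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *JMLR*, 4, 2003.

[17] J. N. Tsitsiklis. Efficient algorithms for globally optimal trajectories. *IEEE Trans. Autom. Control*, 40(9), 1995.

[18] A. Vladimirsky. Label-setting methods for multimode stochastic shortest path problems on graphs. *Math. Oper. Res.*, 33(4), 2008.
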